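# A Sharp Complexity Threshold in the Kantorovich Theory of Nonlinear Inequalities

Claude

*Autonomous unpublished manuscript*

*Abstract.* A Kantorovich-type theorem uses the values and first derivatives of $f$ and $g$ at one point, and a Lipschitz constant for the derivatives, to show both that $f(x)\le0$, $g(x)=0$ has a solution in Euclidean space and that one can be computed rapidly. We attach a number $\alpha$ to such data. They guarantee a solution exactly when $\alpha\le1$, but the worst-case threshold for rapid computation is $\sqrt3/2$. Below it, a Newton-type algorithm converges quadratically after a number of steps bounded in terms of $\alpha$ alone. For each $\alpha$ in $(\sqrt3/2,1]$ there are data for which every algorithm needs, in the worst case, a number of evaluations exponential in the dimension to reach a fixed accuracy.

## 1. Introduction

In [Pshenichnyi (1970)], [Robinson (1972)], and [Daniel (1973)], Newton's method was extended to the system

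$$f(x)\le0,\qquad g(x)=0.\tag{1.1}$$

The Newton step at $x$ is the vector $d$ of least Euclidean norm satisfying

$$f(x)+f'(x)d\le0,\qquad g(x)+g'(x)d=0.\tag{1.2}$$

Robinson assumed that the linearized system at the starting point $x_0$ is solvable for every right-hand side. Daniel asked only for a solution satisfying the inequalities strictly, together with full rank of $g'$, and proved quadratic convergence when the first step is sufficiently short. Later work has weakened the regularity hypotheses and sharpened the estimates; see [Burke and Ferris (1995)], [Li and Ng (2012)], [Ferreira (2014)], and [Polyak and Tremba (2017)].

In these theorems existence and rapid computation come together, since the solution is obtained as the limit of the iteration. We ask how far this can go. If first-order information at $x_0$ proves that a solution exists, can one be found rapidly? The answer is no, and we shall locate the exact point at which the two conclusions separate.

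Write $F=(f,g)$. The unknown $x$ lies in a finite dimensional space with the Euclidean norm $\|\cdot\|$. The finite dimensional range of $F$ carries any norm $|\cdot|$, with dual norm $|\cdot|_*$. The smoothness condition is

$$|(F'(x)-F'(y))h|\le L\|x-y\|\,\|h\|,\qquad L>0.\tag{1.3}$$

Daniel's Lipschitz conditions correspond to $|(p,q)|=\max(\|p\|,\|q\|)$. Put $K=\{(p,q):p\le0,\ q=0\}$, let $\Lambda=\{(u,v):u\ge0\}$ be the cone of multipliers, and set $\varphi_\lambda=\lambda^TF$. The residual of Eq. (1.1) is

$$r(x)=\operatorname{dist}(F(x),K)=\max\{\varphi_\lambda(x):\lambda\in\Lambda,\ |\lambda|_*\le1\}.\tag{1.4}$$

Let $\eta(x)$ be the length of the Newton step, and define

$$\alpha(x)=\sup\left\{\frac{2L|\lambda|_*\,\varphi_\lambda(x)}{\|\nabla\varphi_\lambda(x)\|^2}:\ \lambda\in\Lambda,\ \varphi_\lambda(x)>0\right\}.\tag{1.5}$$

We take $\alpha(x)=0$ at a solution and $\alpha(x)=\infty$ if a denominator vanishes. Thus $\alpha(x)\le1$ says that each scalar consequence $\varphi_\lambda\le0$ of Eq. (1.1) passes Kantorovich's test.

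We always suppose that $x_0$ is not a solution. We call $F(x_0)$, $F'(x_0)$, and $L$ the *data*; they determine $\alpha_0=\alpha(x_0)$ and $\eta_0=\eta(x_0)$. The *general hypothesis* is that $F$ is continuously differentiable and satisfies Eq. (1.3) on the closed ball $B$ of radius $2\eta_0$ about $x_0$. Under it we prove the following.

- If $\alpha_0\le1/5$, the unmodified Newton method converges quadratically.
- If $\alpha_0<\sqrt3/2$, it does so after a number of preliminary steps bounded in terms of $\alpha_0$ alone.
- The data guarantee a solution if and only if $\alpha_0\le1$.
- For each value of $\alpha_0$ in $(\sqrt3/2,1]$ there are data for which the worst-case number of evaluations grows exponentially with the dimension at a fixed accuracy. For deterministic methods it also grows at least like a power of $1/\varepsilon$ in each fixed dimension of four or more, where $\varepsilon$ is the required residual.

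As in [Daniel (1973)], quadratic convergence means an error bound $cq^{2^j}$ with $q<1$. The threshold concerns all systems of the form (1.1) with a given bound on $\alpha_0$, and the difficult ones contain equalities. Particular data above the threshold may be easy.

Several of our tools are known. The preliminary steps apply the prox-linear method (see [Nesterov (2007)]) to a penalty function; what is new is that one specific penalty weight excludes all infeasible stationary points. Topological existence theorems were compared with Kantorovich's in [Alefeld et al. (2004)]. Hiding a zero at the end of a long tube is due to [Hirsch, Papadimitriou, and Vavasis (1989)], with randomized and Euclidean versions in [Babichenko (2016)] and [Rubinstein (2016)]. We need a smooth version, and must fit it into data arbitrarily near the threshold.

Among recent lower bounds, those of [Yudin and Gasnikov (2026)] for Gauss–Newton-type methods are polynomial in the problem parameters. The exponential bound of [Su, Zhang, and Zhao (2026)] concerns a stationary point whose existence is promised, whereas here existence follows from the data at one point.

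Section 2 settles solvability. Section 3 describes and analyzes the algorithm, Section 4 constructs the difficult systems, and Section 5 gives the main result. In the derivations of Sections 2 and 3 we translate $x_0$ to $0$ and replace $F$ by $F/L$, so that $L=1$.

## 2. The Solvability of the System

Suppose that $x$ is not a solution and that $\alpha(x)<\infty$. No $\lambda\in\Lambda$ has $\varphi_\lambda(x)>0$ and $\nabla\varphi_\lambda(x)=0$, so Eq. (1.2) is solvable by Farkas' lemma. Its least-norm solution $d$ has a Kuhn–Tucker multiplier $\nu\in\Lambda$, for which

$$\nabla\varphi_\nu(x)=-d,\qquad\varphi_\nu(x)=\eta(x)^2,\qquad|\nu|_*\le\tfrac12\alpha(x).\tag{2.1}$$

The second relation is complementarity, and the third follows by putting $\lambda=\nu$ in Eq. (1.5). Since $\varphi_\lambda(x)+\nabla\varphi_\lambda(x)^Td\le0$ for all $\lambda\in\Lambda$, we also have

$$\eta(x)=\max\{\varphi_\lambda(x)/\|\nabla\varphi_\lambda(x)\|:\lambda\in\Lambda,\ \varphi_\lambda(x)>0\}.\tag{2.2}$$

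Write $F(h)=b+Ah+R(h)$ with $b=F(0)$ and $A=F'(0)$, so that $|R(h)|\le\frac12\|h\|^2$ on $B$. Assume $\alpha_0\le1$, and define the compact convex sets

$$C=\{(h,t):\|h\|^2\le2t\le4\eta_0^2\},\qquad U=\{u:|u|\le1\}.$$

We claim that for each $u\in U$ the set

$$S(u)=\{(h,t)\in C:b+Ah+tu\in K\}\tag{2.3}$$

is nonempty. Otherwise separation gives $\lambda\in\Lambda$ with $\lambda^T(b+Ah+tu)>0$ throughout $C$. Taking $(h,t)=(0,0)$ shows that $\lambda^Tb>0$, and hence that $v=A^T\lambda\ne0$. By Eq. (2.2), the pair $h=-2(\lambda^Tb)v/\|v\|^2$, $t=\frac12\|h\|^2$ belongs to $C$. At this pair

$$\lambda^T(b+Ah+tu)\le-\lambda^Tb+\frac{2|\lambda|_*(\lambda^Tb)^2}{\|v\|^2}\le(\alpha_0-1)\lambda^Tb\le0,$$

a contradiction.

The correspondence

$$(h,t,u)\mapsto S(u)\times\{u'\in U:tu'=R(h)\}$$

on $C\times U$ therefore has nonempty convex values, and its graph is closed. By Kakutani's theorem it has a fixed point. There $F(h)=b+Ah+tu\in K$, so $h$ is a solution.

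Conversely, if $\alpha_0>1$, choose $\lambda\in\Lambda$ with $2|\lambda|_*\lambda^Tb>\|A^T\lambda\|^2$, and $u\in U$ with $\lambda^Tu=|\lambda|_*$. The function $F(h)=b+Ah+\frac12\|h\|^2u$ has the given data, and everywhere

$$\varphi_\lambda(h)\ge\lambda^Tb-\frac{\|A^T\lambda\|^2}{2|\lambda|_*}>0 .$$

This establishes

(2.4) **Proposition.** *If $\alpha_0\le1$ and the general hypothesis holds, then Eq. (1.1) has a solution in $B$. If $\alpha_0>1$, some quadratic system with the same data satisfies Eq. (1.3) everywhere and has no solution.*

*Remark.* Every valid existence test that uses only the data must therefore imply $\alpha_0\le1$. For a square nonsingular system of equations with the norm $|y|=\|A^{-1}y\|$, we have $\alpha_0=2L\eta_0$, which gives the affine invariant condition of [Deuflhard and Heindl (1979)].

*Remark.* The number $\alpha_0$ is finite exactly when Daniel's two qualitative hypotheses hold at $x_0$. By Motzkin's theorem they fail exactly when some nonzero $\lambda\in\Lambda$ has $A^T\lambda=0$ and $\lambda^Tb\ge0$. If there is no such $\lambda$, compactness gives $\alpha_0<\infty$. If there were one with $\alpha_0<\infty$, testing Eq. (1.5) with $\lambda+s\nu$ and letting $s\downarrow0$ would give a contradiction.

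## 3. The Algorithm

Suppose that

$$\alpha_0\le\tfrac{\sqrt3}{2}-\delta,\qquad0\le\delta\le\tfrac13.\tag{3.1}$$

Set $y_0=x_0$. Given $y_k$, let $y_{k+1}$ minimize the strongly convex function

$$m_k(y)=\operatorname{dist}\big(F(y_k)+F'(y_k)(y-y_k),K\big)+\frac{L}{2\sqrt3}\|y-x_0\|^2+\frac L2\|y-y_k\|^2,\tag{3.2}$$

and put $d_k=y_{k+1}-y_k$. If $\delta>0$, stop these preliminary steps at the first $k\ge1$ for which

$$\|d_k\|\le\delta\eta_0/400,\tag{3.3}$$

and apply the unmodified Newton method from $z_0=y_{k+1}$. Each step of either kind uses one evaluation of $F$ and $F'$.

We first examine a Newton step $x^+=x+d$ at a point where $0<\alpha=\alpha(x)\le1/5$. Write $\eta=\eta(x)$ and $t=2/(3\alpha)\ge10/3$. Take $\lambda\in\Lambda$ with $|\lambda|_*=1$ and $\varphi_\lambda(x^+)>0$, and put $v=\nabla\varphi_\lambda(x)$. Define $\sigma\ge0$ by

$$\varphi_\lambda(x)+v^Td=-\tfrac12\sigma\eta^2 .$$

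Then $\varphi_\lambda(x^+)\le\frac12(1-\sigma)\eta^2$, so $\sigma<1$.

By Eq. (2.1), $|\lambda+t\nu|_*\ge2/3$. Applying Eq. (1.5) to this multiplier gives

$$2t\big(t\eta^2-\tfrac12\sigma\eta^2-v^Td\big)\le\|v-td\|^2,$$

an inequality which is trivial if its left side is not positive. It reduces to $\|v\|^2\ge t(t-\sigma)\eta^2$. Hence $\|v\|\ge(t-\sigma)\eta$ and $\|\nabla\varphi_\lambda(x^+)\|\ge(t-1-\sigma)\eta$. Because $t-1\ge2$, both $(1-\sigma)/(t-1-\sigma)^2$ and $(1-\sigma)/(t-1-\sigma)$ are largest at $\sigma=0$. Eqs. (1.5) and (2.2) now yield

$$\alpha(x^+)\le\frac1{(t-1)^2}\le\frac{225}{49}\alpha^2,\qquad\eta(x^+)\le\frac{\eta}{2(t-1)}\le\frac{15}{14}\alpha\eta.\tag{3.4}$$

Put $q=45/49$. For Newton iterates $z_j$ with $\alpha(z_0)\le1/5$, induction gives

$$\tfrac{225}{49}\alpha(z_j)\le q^{2^j},\qquad\eta(z_j)\le4^{-j}q^{2^j-1}\eta(z_0).$$

In particular the iterates stay within $\frac43\eta(z_0)$ of $z_0$. Summing the steps and using $r(z_{j+1})\le\frac12\eta(z_j)^2$, we obtain

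(3.5) **Proposition.** *Suppose that $\alpha(z_0)\le1/5$ and that Eq. (1.3) holds on the ball of radius $2\eta(z_0)$ about $z_0$. Then Newton's method from $z_0$ is well defined and converges to a solution $x^*$. For $j\ge1$,*

$$\|z_j-x^*\|\le2\eta(z_0)q^{2^j},\qquad r(z_j)\le L\eta(z_0)^2q^{2^j}.$$

We turn to the preliminary steps. Put $\tau=1/\sqrt3$ and $a=\sqrt3/2-\delta$. The function which these steps decrease is

$$\Psi(x)=r(x)+\tfrac\tau2\|x\|^2 .$$

Fix $x\in B$ and $\lambda\in\Lambda$ with $|\lambda|_*=1$, and write

$$v=\nabla\varphi_\lambda(0),\qquad e=\nabla\varphi_\lambda(x)-v,\qquad w=e+\tau x,\qquad p=\nabla\varphi_\lambda(x)+\tau x .$$

Since $\|e\|\le\|x\|$, the point $z=(x+e)/2$ lies in $B$. Expansions about $x$ and about $0$ give

$$\varphi_\lambda(x)+(v+e)^T(z-x)-\tfrac12\|z-x\|^2\le\varphi_\lambda(z)\le\varphi_\lambda(0)+v^Tz+\tfrac12\|z\|^2 .$$

Comparison of the outer terms is the interpolation inequality of [Taylor, Hendrickx, and Glineur (2017)]. Together with $\varphi_\lambda(0)\le\frac a2\|v\|^2$ it gives

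$$\varphi_\lambda(x)\le\tfrac a2\|v\|^2+v^Tx+\tfrac12e^Tx+\tfrac14(\|x\|^2-\|e\|^2).$$

On substituting $v=p-w$, the right side becomes exactly

$$\tfrac a2\|p\|^2+p^T(x-aw)-\tfrac{\sqrt3-1}{4}(\|x\|^2-\|e\|^2)-\tfrac\delta2\|w\|^2.\tag{3.6}$$

This identity is the source of the constants $\tau$ and $\sqrt3/2$. We have $(\sqrt3-1)/4\ge\delta/2$, and

$$\|x\|^2-\|e\|^2+\|w\|^2=(1+\tau^2)\|x\|^2+2\tau e^Tx\ge(1-\tau)^2\|x\|^2\ge\tfrac16\|x\|^2 .$$

Also $\|x-aw\|\le(1-a\tau+a)\|x\|\le\frac32\|x\|$. Therefore

$$\varphi_\lambda(x)\le\tfrac12\|p\|^2+\tfrac32\|p\|\,\|x\|-\tfrac{\delta}{12}\|x\|^2.\tag{3.7}$$

Thus $p=0$ is impossible when $\varphi_\lambda(x)>0$, so $\Psi$ has no infeasible stationary point.

Next we bound the iterates. Evaluating $m_0$ at the Newton step gives $m_0(y_1)\le\frac12(1+\tau)\eta_0^2$. Whenever $m_k(y_{k+1})$ satisfies this bound, we have $\|y_{k+1}\|^2\le(1+\sqrt3)\eta_0^2$. Then $y_{k+1}\in B$, and Eq. (1.3) gives $\Psi(y_{k+1})\le m_k(y_{k+1})$. Strong convexity gives

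$$m_k(y_{k+1})\le\Psi(y_k)-\tfrac12(1+\tau)\|d_k\|^2 .$$

By induction, $\Psi(y_k)\le\frac12(1+\tau)\eta_0^2<\frac78\eta_0^2$ for all $k\ge1$. On the other hand, the multiplier $\nu$ of Eq. (2.1) at $x_0$ has $|2\nu|_*\le1$, so

$$r(y)\ge\varphi_{2\nu}(y)\ge2\eta_0^2-2\eta_0\|y\|-\tfrac12\|y\|^2\ge\tfrac78\eta_0^2\qquad\text{if }\|y\|\le\tfrac12\eta_0 .$$

Consequently

$$\tfrac12\eta_0\le\|y_k\|\le\tfrac53\eta_0\quad(k\ge1),\qquad\sum_{k\ge1}\|d_k\|^2\le\eta_0^2.\tag{3.8}$$

Fix $k\ge1$, and write $y=y_{k+1}$ and $d=d_k$. Let $\ell$ be the distance term of Eq. (3.2) at $y$. By the dual formula in Eq. (1.4), optimality of $y$ provides $\mu\in\Lambda$ with $|\mu|_*\le1$ such that

$$\nabla\varphi_\mu(y_k)+\tau y+d=0,\qquad\varphi_\mu(y_k)+\nabla\varphi_\mu(y_k)^Td=\ell .$$

Moreover $|\mu|_*=1$ if $\ell>0$. From Eq. (1.3),

$$\|\nabla\varphi_\mu(y)+\tau y\|\le2\|d\|,\qquad\varphi_\mu(y)\ge\ell-\tfrac12\|d\|^2,\qquad r(y)\le\ell+\tfrac12\|d\|^2.\tag{3.9}$$

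If $\ell>0$ we may apply Eq. (3.7) to $\mu$. Whether or not $\ell>0$, it follows that

$$r(y_{k+1})\le3\|d\|^2+3\|d\|\,\|y\|\le8\eta_0\|d_k\|.\tag{3.10}$$

Now let $\delta>0$ and suppose that Eq. (3.3) holds, so that $\|d\|\le\delta\|y\|/200$. If $\|p\|\le\delta\|y\|/20$, the right side of Eq. (3.7) at $x=y$ is less than $-\delta\|y\|^2/200$, and hence less than $-\frac12\|d\|^2$. Thus, for $\lambda\in\Lambda$ with $|\lambda|_*=1$,

$$\varphi_\lambda(y)\ge-\tfrac12\|d\|^2\quad\text{implies}\quad\|\nabla\varphi_\lambda(y)+\tau y\|>10\|d\|.\tag{3.11}$$

Comparison with Eq. (3.9) shows that $|\mu|_*<1$. Therefore $\ell=0$ and $r(y)\le\frac12\|d\|^2$.

Finally, take any $\lambda\in\Lambda$ with $|\lambda|_*=1$ and $\varphi_\lambda(y)>0$. There is an $s\in(0,2)$ with $|\mu+s\lambda|_*=1$. Applying Eq. (3.11) to $\mu+s\lambda$ gives

$$10\|d\|<2\|d\|+2\|\nabla\varphi_\lambda(y)\| .$$

Hence $\|\nabla\varphi_\lambda(y)\|>4\|d\|$, while $\varphi_\lambda(y)\le\frac12\|d\|^2$. It follows that $\alpha(y)\le1/16$ and $\eta(y)\le\|d\|/8$.

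(3.12) **Proposition.** *Assume the general hypothesis and Eq. (3.1). The points $y_k$ lie in $B$. If $N+1$ preliminary steps are taken, with $N\ge1$, then*

$$\min_{k\le N+1}r(y_k)\le8L\eta_0^2/\sqrt N .$$

*If $\delta>0$, Eq. (3.3) is met within $(400/\delta)^2+2$ steps, and the resulting $z_0$ satisfies the hypotheses of Proposition (3.5), with $\eta(z_0)\le\eta_0/6$.*

*Proof.* The first estimate follows from Eqs. (3.8) and (3.10). By Eq. (3.8), fewer than $(400/\delta)^2$ indices $k\ge1$ violate Eq. (3.3). We have just bounded $\alpha(z_0)$ and $\eta(z_0)$. Since $\|z_0\|\le\frac53\eta_0$, the ball required in Proposition (3.5) lies in $B$. Q.E.D.

## 4. The Construction of Difficult Systems

In this section there are no inequalities, the unknown is $x=(\xi,y)\in\mathbb R\times\mathbb R^n$, and all norms are Euclidean. Fix $a\in(\sqrt3/2,1]$ and take the data

$$x_0=0,\qquad g(0)=(-\tfrac32,0),\qquad g'(0)=\begin{pmatrix}2&0\\0&I\end{pmatrix},\qquad L=\frac{2a}{\sqrt3}.\tag{4.1}$$

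Then $\eta_0=3/4$, $0<L-1<1/6$, and

$$\alpha_0=\max_{0\le t\le1}\frac{3Lt}{1+3t^2}=a .$$

A *method* may use the data freely. It may evaluate the function, with any number of its derivatives, at points chosen in the light of earlier answers. The point it returns counts as an evaluated point.

Consider first the quadratic map

$$\hat g(\xi,y)=\Big(2\xi-\tfrac32-\tfrac12(\xi^2-\|y\|^2),\ (1-\xi)y\Big).$$

For $\lambda=(\lambda_0,\lambda')$, the Hessian of $\lambda^T\hat g$ is

$$\begin{pmatrix}-\lambda_0&-\lambda'^T\\-\lambda'&\lambda_0I\end{pmatrix},$$

whose norm is $\|\lambda\|$. Thus $\hat g'$ has Lipschitz constant $1$. With $\omega(y)=\sqrt{1+\|y\|^2}-1$, the first component of $\hat g$ factors as

$$\tfrac12\big(\omega(y)-(1-\xi)\big)\big(\omega(y)+3-\xi\big).\tag{4.2}$$

Eliminating $\xi$ in $B$ leaves the equation $\omega(y)y=0$, whose left side vanishes to third order. This lets us insert an arbitrary problem near $y=0$ at a small cost in the Lipschitz constant.

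Let $G:\mathbb R^n\to\mathbb R^n$ be smooth, with

$$G(z)=z\quad\text{for }\|z\|\ge1,\qquad\|G''\|\le\Gamma,\qquad\Gamma\ge1.\tag{4.3}$$

All cutoff functions below take values in $[0,1]$. A cutoff in a vector variable is a fixed smooth function of its squared norm, so its derivatives have bounds independent of $n$. Let $\chi(z)$ be $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Let $\psi(\xi)$ be $0$ for $\xi\le1/4$ and $1$ for $\xi\ge1/2$. For $0<\rho\le1/6$ define

$$P(y)=\chi(y/\rho)\big(\rho^3G(y/\rho)-\omega(y)y\big),\qquad g=\hat g+\big(0,\psi(\xi)P(y)\big).\tag{4.4}$$

On $\|y\|\le2\rho$, the $j$th derivative of $\omega(y)y$ is $O(\rho^{3-j})$ for $j\le2$. By Eq. (4.3), $G$ and $G'$ are $O(\Gamma)$ on $\|z\|\le2$. Hence $\|P^{(j)}\|\le C\Gamma\rho^{3-j}$ for $j\le2$, with $C$ absolute. If $\rho=c_1(L-1)/\Gamma$ for a small absolute $c_1\le1$, the second derivative of $\psi P$ has norm at most $L-1$. Then $g$ has the data (4.1) and satisfies Eq. (1.3) everywhere.

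Suppose that $\xi\le11/4$, as is the case in $B$, and that $\|g(\xi,y)\|\le\varepsilon\le\rho^3/30$. The last factor in Eq. (4.2) is at least $(1+\omega)/4$, so

$$|\omega-(1-\xi)|\le\frac{8\varepsilon}{1+\omega}.$$

If $P(y)\ne0$, then $\omega\le1/18$, so $\xi>1/2$ and $\psi(\xi)=1$. Since $\|y\|\le1+\omega$, the second component of $g$ gives, in every case,

$$\|\omega(y)y+P(y)\|\le9\varepsilon .$$

For $\|y\|\ge\rho$ the vector on the left equals $(\chi\rho^2+(1-\chi)\omega)y$, whose norm is at least $\rho^3/3>9\varepsilon$. Hence $\|y\|<\rho$, and that vector equals $\rho^3G(y/\rho)$. This establishes

(4.5) **Proposition.** *If $G$ satisfies Eq. (4.3) and $\rho=c_1(L-1)/\Gamma$, then Eq. (4.4) defines a system with the data (4.1). One evaluation of $g$ requires one evaluation of $G$. If $\xi\le11/4$ and $\|g(\xi,y)\|\le\varepsilon\le\rho^3/30$, then $\|G(y/\rho)\|\le9\varepsilon/\rho^3$.*

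We now construct maps $G$ whose zeros lie near the end of a long hidden curve. In this construction all constants are absolute. In particular they do not depend on $n$ or on the length of the curve.

Let

$$\beta(t)=\exp\Big(-\frac2t-\frac1{2-t}\Big)\quad(0<t<2),\qquad\beta(t)=0\quad\text{otherwise}.$$

Then $\beta<1/10$, $(\log\beta)''<0$ on $(0,2)$, and $\beta'(1)=\beta(1)>0$. Fix a smooth $\beta_0$ equal to $\beta$ on $[1,\infty)$, with $\beta_0(0)=0$, and with $\beta_0'>0$ and $|\beta_0|\le1/10$ on $[-1,1]$. Fix a smooth $m$ equal to $\beta_0/\beta_0'$ on $[-1,\frac12]$, positive on $(0,\infty)$, and equal to $1$ on $[1,\infty)$.

Given unit vectors $p_0,\dots,p_N$ with

$$|p_i^Tp_j|\le\kappa\le\tfrac18\qquad(i\ne j),\tag{4.6}$$

define

$$\gamma(s)=\beta_0(s)p_0+\sum_{j=1}^N\beta(s-j)p_j,\qquad-1\le s\le N+1 .$$

On $[-1,1]$ this is a segment through the origin. On $[j,j+1]$, for $j\ge1$, it involves only $p_{j-1}$ and $p_j$. Thus $\|\gamma\|\le1/5$ and the first three derivatives of $\gamma$ are bounded. For some $c>0$,

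$$\begin{gathered}\|\gamma'(s)\|\ge c,\qquad\|\gamma(s)-\gamma(s')\|\ge c\min(|s-s'|,1),\\ \|(1-t)\gamma(s)+t\,m(s)\gamma'(s)\|\ge c\qquad(s\ge\tfrac12,\ 0\le t\le1).\end{gathered}\tag{4.7}$$

To verify this, note that each expression involves at most four of the $p_j$, whose Gram matrix has eigenvalues in $[5/8,11/8]$. We may therefore treat the $p_j$ as orthonormal. On $(j,j+1)$, for $j\ge1$, the ratio $\beta(s-j)/\beta(s-j+1)$ has positive derivative. So $\gamma$ is injective there, and $\gamma$ and $\gamma'$ are linearly independent. At positive integers $\gamma'=\gamma\ne0$, and on $[\frac12,1]$ both are positive multiples of $p_0$. Different pieces are distinguished by their nonzero coordinates. Since the pieces repeat under a shift of indices, compactness gives Eq. (4.7), with the second inequality restricted to $|s-s'|\le3$. For larger separations the two points have disjoint supports, and the later one has norm bounded below.

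For a small constant $\sigma>0$, consider the tube

$$T=\{\gamma(s)+v:\ -1<s<N+1,\ v\perp\gamma'(s),\ \|v\|<3\sigma\}.$$

Each $z\in T$ has only one such representation. Indeed, two values of $s$ would differ by $O(\sigma)$, by Eq. (4.7). Both would be zeros of $(z-\gamma(s))^T\gamma'(s)$, whose derivative between them is at most $-c^2+O(\sigma)\le-c^2/2$. By the implicit function theorem, $T$ is open, $s$ and $v$ are smooth functions of $z$, and

$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-v^T\gamma''}.$$

Their first and second derivatives are therefore bounded. For small $\sigma$, the tube contains the ball of radius $\sigma$ about $0$ and lies in the ball of radius $1/2$.

Choose the following smooth functions.

- $\chi_1(v)$ is $1$ for $\|v\|\le\sigma/2$ and $0$ for $\|v\|\ge\sigma$.
- $\chi_2(v)$ is $1$ for $\|v\|\le\sigma$ and $0$ for $\|v\|\ge2\sigma$.
- $\zeta(s)$, a translate of a fixed cutoff, is $1$ for $s\le N+\frac12$ and $0$ for $s\ge N+\frac34$.
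- $k(s)\ge0$ is $0$ for $s\le-\frac12$ and $1+\sup m$ for $s\ge-\frac14$.

Since $m<0$ on $[-1,-\frac14]$, the function $m-k$ is negative and bounded away from zero. Set $G(z)=z$ outside $T$, and in $T$ set

$$G(z)=z+\zeta(s)\big[\chi_2(v)\big(m(s)\gamma'(s)-\gamma(s)\big)-\chi_1(v)k(s)\gamma'(s)\big].\tag{4.8}$$

As $m\gamma'=\gamma$ for $s\le\frac12$, the added term has compact support in $T$. Hence $G$ is smooth and satisfies Eq. (4.3) with an absolute $\Gamma$.

For $s\le N+\frac12$ we have

$$G=v+(1-\chi_2)\gamma+(\chi_2m-\chi_1k)\gamma' .$$

If $s\le\frac12$ or $\|v\|\le\sigma$, this is the orthogonal sum $v+(m-\chi_1k)\gamma'$. Its norm is bounded below, because either $\|v\|\ge\sigma/2$ or $\chi_1=1$. In the remaining case $\chi_1=0$, and Eq. (4.7) gives $\|G\|\ge c-3\sigma\ge c/2$. Outside $T$ we have $\|G\|\ge\sigma$. There is thus a constant $\theta\in(0,1)$ such that

$$\|G(z)\|<\theta\quad\text{implies}\quad z\in T\ \text{ and }\ s(z)>N+\tfrac12.\tag{4.9}$$

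We must see how much an evaluation reveals. Let $b>0$ be a lower bound both for $\max(\beta(t),\beta(t+1))$ on $[0,1]$ and for $\beta$ on $[\frac12,1]$. Take $3\sigma\le b/2$ and $\kappa=b/4$. A point within $3\sigma$ of $\gamma([i,i+1])$, for $i\ge1$, has inner product greater than $\kappa$ with $p_{i-1}$ or $p_i$. A point within $3\sigma$ of $\gamma([N+\frac12,N+1])$ has inner product greater than $\kappa$ with $p_N$. Consequently, if $1\le j\le N$ and

$$|z^Tp_i|\le\kappa\qquad\text{for all }i\ge j,\tag{4.10}$$

then $\|G(z)\|\ge\theta$. Moreover, near $z$ the map $G$ is given by Eq. (4.8) using only the part of the tube with $s<j+1$, which is determined by $p_0,\dots,p_j$.

We finish with a standard argument for random hidden directions; compare [Carmon et al. (2020)]. Choose $p_0,\dots,p_N$ independently and uniformly on the unit sphere, and simulate $N$ evaluations of a given, possibly randomized, method. If its $j$th point $z_j$ has norm at least $1$, answer with the identity map. Otherwise answer from the part of the tube with $s<j+1$, abandoning the simulation if $p_0,\dots,p_j$ violate Eq. (4.6) or if $|z_j^Tp_j|>\kappa$. In this simulation $z_j$ is independent of $p_j,\dots,p_N$.

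For fixed $\|z\|\le1$ and a uniform unit vector $p$, the probability that $|z^Tp|>\kappa$ is at most $2e^{-n\kappa^2/2}$ [Ball (1997), Lemma 2.2]. So, except with probability $2N(N+1)e^{-n\kappa^2/2}$, Eq. (4.6) holds and every $z_j$ of norm less than $1$ satisfies Eq. (4.10). In that event the simulation is the true run of the method on $G$, and $\|G(z_j)\|\ge\theta$ for all $j$. For $N=\lfloor e^{n\kappa^2/5}\rfloor$ and large $n$, the exceptional probability is at most $1/2$. Averaging over the $p_j$ gives

(4.11) **Proposition.** *There are absolute constants $\Gamma,\theta,c_2>0$ with the following property. For all sufficiently large $n$ and every method using at most $e^{c_2n}$ evaluations, there is a smooth $G$ satisfying Eq. (4.3) such that, with probability at least $1/2$, $\|G\|\ge\theta$ at every evaluated point.*

## 5. The Main Result

We can now put the two sides together.

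(5.1) **Theorem.** *Consider systems (1.1) satisfying the general hypothesis, and let $q=45/49$.*

(a) *If $\alpha_0\le\sqrt3/2-\delta$ with $0<\delta\le1/3$, the algorithm of Section 3 is well defined. After at most $(400/\delta)^2+2$ preliminary steps, its Newton iterates converge to a solution $x^*\in B$, and for $j\ge1$*

$$\|z_j-x^*\|\le\eta_0q^{2^j},\qquad r(z_j)\le L\eta_0^2q^{2^j}.$$

*Thus, for $0<\varepsilon\le1/4$, it reaches $r\le\varepsilon L\eta_0^2$ in $O(\delta^{-2}+\log\log(1/\varepsilon))$ evaluations, whatever the dimensions.*

(b) *If $\alpha_0\le\sqrt3/2$, the preliminary steps alone reach this residual in $O(\varepsilon^{-2})$ evaluations, whatever the dimensions.*

(c) *Let $\sqrt3/2<a\le1$. The data (4.1), in $n+1$ unknowns, have $\alpha_0=a$, so every system with these data has a solution in $B$. Nevertheless, there is an absolute $c>0$ such that the following holds for all sufficiently large $n$. For every method, possibly randomized, that evaluates at most $e^{cn}$ points of $B$, there is a smooth system with these data for which, with probability at least $1/2$, every evaluated point has*

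$$r(x)>c\,(a-\sqrt3/2)^3 .$$

(d) *For the same data and fixed $n\ge3$, every deterministic method that evaluates points of $B$ and always reaches $r\le\varepsilon$ needs, in the worst case, at least $c'\varepsilon^{-(n-2)/4}$ evaluations for small $\varepsilon$. Here $c'>0$ depends on $a$ and $n$.*

*Proof.* Parts (a) and (b) follow from Propositions (3.5) and (3.12).

In (c), existence follows from Proposition (2.4). By Proposition (4.5), a method for $g$ gives a method for $G$ with the same number of evaluations. A point of $B$ with $\|g\|\le\theta\rho^3/30$ gives a point with $\|G\|<\theta$. Now apply Proposition (4.11), noting that $\rho$ is an absolute multiple of $a-\sqrt3/2$.

For (d) we use the following consequence of the theorem of [Hirsch, Papadimitriou, and Vavasis (1989)]. For a fixed cube $Q\subset\mathbb R^n$, $n\ge3$, there are $M,c_3>0$ such that, for small $t$, any deterministic algorithm which finds $z\in Q$ with $\|H(z)-z\|\le t$ from values of an arbitrary $M$-Lipschitz map $H:Q\to Q$ needs at least $c_3t^{2-n}$ values in the worst case.

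Take $Q$ inside the ball of radius $1/4$ about $0$, and let $\Pi$ be the projection onto $Q$. Fix a smooth $w\ge0$, supported in $(-1,1)^n$, whose integer translates sum to $1$. For $0<t<1/4$ put

$$H_t(z)=\sum_{v\in\mathbb Z^n}w(z/t-v)\,H(\Pi(tv)),\qquad G(z)=z-\chi(2z)H_t(z).$$

Constants may now depend on $n$ and $a$. The map $H_t$ takes values in $Q$, and near any point it depends on at most $3^n$ values of $H$, which differ from each other by $O(t)$. Hence

$$H_t-H\circ\Pi=O(t),\qquad H_t'=O(1),\qquad H_t''=O(1/t).$$

Thus $G$ satisfies Eq. (4.3) with $\Gamma=C/t$, and $\rho$ is a constant multiple of $t$.

Let $\varepsilon=t\rho^3/30$, a constant multiple of $t^4$. By Proposition (4.5), a point of $B$ with $r\le\varepsilon$ gives a $z$ with $\|G(z)\|\le t$. Then $\|z\|\le1/2$, so $G(z)=z-H_t(z)$ and $z$ is within $t$ of $Q$. It follows that $\|H(\Pi z)-\Pi z\|=O(t)$. The method therefore needs at least a constant multiple of $t^{2-n}$ evaluations, which is the asserted bound. Q.E.D.

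*Remark.* The restriction to $B$ in (c) and (d) is not the source of the difficulty. Add the inequality $f=\xi-5/2\le0$, use Daniel's norm, and allow evaluations anywhere. Proposition (4.5) still applies to every point of small residual.

The value of $\alpha_0$ is unchanged by this addition. If $\|w\|\le\sqrt3/2$, the solution $h$ of $g(0)+g'(0)h+w=0$ satisfies $\|h\|^2\le3/2$ and $f(h)\le-\sqrt3/2$. Choosing $w$ along the multiplier of $g$ gives

$$\varphi_\lambda(0)+\tfrac{\sqrt3}{2}|\lambda|_*\le\sqrt{3/2}\,\|\nabla\varphi_\lambda(0)\|\qquad(\lambda\in\Lambda).$$

The arithmetic–geometric mean inequality now gives $\alpha_0\le a$, and the multipliers of $g$ alone give equality.

*Remark.* The lower bounds use equalities. We have not determined the threshold for the subclass with no equalities and the standard Euclidean norm on the range. By Proposition (2.4) and Theorem (5.1), it lies between $\sqrt3/2$ and $1$.
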